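# ST-KDE: Exactly Unbiased Score-Tilted Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-debiased kernel density estimation (SD-KDE) uses the score at each data point to cancel the leading term of the bias. We ask whether the same information can cancel the entire bias while the estimate remains a probability density. When the score is bounded it can, by tilting each kernel instead of shifting it (ST-KDE). For $\beta$-smooth log-densities, whose scores may be unbounded, a refinement is exactly unbiased, is always a density, and has $L^1$ error $O(n^{-\min(\beta/d,\,1/2)})$. This rate is minimax among all estimators. We also find the limits of exact debiasing. If the score is only known to lie in an open convex set containing the origin, an unbiased density-valued estimator exists if and only if that set is bounded. In dimension $d\ge2$, every unbiased estimator has infinite worst-case mean integrated squared error, whatever the sample size or the smoothness.

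## 1 Introduction

Kernel density estimation (KDE) turns a sample into a probability density, and it pays for the smoothing with bias. Rosenblatt (1956) showed that some bias is unavoidable: no nonnegative estimator built from a finite sample is unbiased for every continuous density.

The score $s=\nabla\log p$ offers a way to reduce this bias. Epstein et al. (2025) move each sample $X_i$ to $X_i+\frac{h^2}{2}s(X_i)$ before smoothing at bandwidth $h$. Their estimator, SD-KDE, has bias of order $h^4$ and mean integrated squared error (MISE) of order $n^{-8/(d+8)}$. Unlike a higher-order kernel, it always returns a density.

If negative values are allowed, integration by parts turns the same data into an unbiased estimator (Adib and Jarzynski, 2005; Malliavin and Thalmaier, 2006). For $d\ge2$, the Malliavin–Thalmaier estimator has infinite variance.

In this work, we ask whether the scores at the data points can give an estimate that is both a density and exactly unbiased, and what this costs. Our contributions are as follows.

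1. We give such an estimator for bounded scores. It remains unbiased under bounded, mean-zero score noise (Theorem 1).
2. We show that the two requirements together cost nothing in the minimax $L^1$ rate, at any smoothness $\beta>1$ (Theorem 2).
3. We characterize the convex score constraints under which such estimators exist (Theorem 3).
4. We prove that infinite worst-case variance for $d\ge2$ is a property of all unbiased estimators, including nonlinear ones. The critical moment is $d/(d-1)$ (Theorem 4).

## 2 Method and Theoretical Results

Let $X_1,\dots,X_n$ be i.i.d. from a positive density $p$ on $\mathbb R^d$, with law $P$ and score $s$. An *estimator* $\hat p(y)$ is a Borel function of $y$ and the pairs $(X_i,s(X_i))$. These pairs are exactly the input that SD-KDE uses. The estimator is *proper* if it is almost surely a probability density. It is *unbiased* on a class if $\mathbb E_p\hat p(y)=p(y)$ for every $p$ in the class and almost every $y$.

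Write $\sigma_d$ for the area of the unit sphere, with $\sigma_1=2$, and put
$$
\rho_n=\begin{cases}n^{-1/2},&d=1,\\ (\log(n+1)/n)^{1/2},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}
$$

> **Algorithm 1: Score-Tilted Kernel Density Estimation**
>
> **Require:** data $X_i$, score values $S_i$, bandwidth $h$.
>
> 1. Set $K_h(u)=e^{-|u|/h}/(\sigma_d\,h\,|u|^{d-1})$.
> 2. Return $\displaystyle \hat p(y)=\frac1n\sum_{i=1}^nK_h(y-X_i)\Big(1+h\,S_i\cdot\frac{y-X_i}{|y-X_i|}\Big)$.

**Theorem 1 (Exact debiasing).** *Let $\log p$ be $1/h$-Lipschitz. Let $(X_i,S_i)$ be i.i.d. with $X_i\sim p$, $|S_i|\le1/h$ and $\mathbb E[S_i\mid X_i]=s(X_i)$. Then Algorithm 1 is proper, $\mathbb E\hat p(y)=p(y)$ for every $y$, and*
$$
\mathbb E\|\hat p-p\|_1\le C_d\Big(1+h^{-d/2}\int\sqrt p\Big)\rho_n .
$$
*For $d=1$,*
$$
\mathrm{MISE}=\frac1n\Big(\frac{1+h^2\,\mathbb ES_1^2}{4h}-\int p^2\Big)\le\frac1{2nh}.
$$

The bandwidth does not shrink with $n$. For $d\ge2$, the kernel is not square integrable. Rounding off its peak brings back a small bias and makes the MISE finite.

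**Corollary 1.** *Let $d\ge2$ and let $p$ belong to the Sobolev space $H^\beta(\mathbb R^d)$, $\beta>0$. In the setting of Theorem 1, suppose also that $|S_i|\le1/(C_0h)$, where $C_0$ depends only on $d$ and $\beta$. Then a proper modification of Algorithm 1 has MISE $O(n^{-1}\log n)$ for $d=2$ and $O(n^{-2\beta/(2\beta+d-2)})$ for $d\ge3$.*

For $\beta=4$ and $d\ge3$ this is $n^{-8/(d+6)}$, compared with $n^{-8/(d+8)}$ for SD-KDE.

We now return to exact scores, and allow them to be smooth and unbounded. For $\alpha>0$, let $\|\cdot\|_{C^\alpha}$ be the Hölder norm on $I=[0,1]^d$. It bounds the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$, and the Hölder seminorms of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones.

Fix a partition $\mathcal Q$ of $\mathbb R^d$ into cubes $Q=x_Q+\ell_Q[0,1)^d$. For $\beta>1$, let $\mathcal P_\beta(\mathcal Q,L,M)$ consist of the positive $C^1$ densities with
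$$
\sup_{Q}\big\|\ell_Q\,s(x_Q+\ell_Q\,\cdot)\big\|_{C^{\beta-1}}\le L,\qquad \sum_Q\sqrt{P(Q)}\le M .
$$
Small cubes permit large scores. The second condition controls the tails.

**Theorem 2 (Unbiasedness at the minimax rate).** *Let $\gamma=\min(\beta/d,1/2)$.*

*(a) For every $n\ge1$ there is a proper estimator that is unbiased on $\mathcal P_\beta(\mathcal Q,L,M)$ and satisfies*
$$
\mathbb E_p\|\hat p-p\|_1\le C(d,\beta,L)\,M\,n^{-\gamma}
$$
*throughout this class.*

*(b) Let $\mathcal Q$ be the unit grid, $L>0$ and $M\ge M_0(d,\beta,L)$. Then every estimator has worst-case $L^1$ risk at least $c(d,\beta,L)\,n^{-\gamma}$ on this class.*

Both constructions use a prior bound on the score. The next result shows that some such knowledge is necessary.

**Theorem 3 (When exact debiasing is possible).** *Let $\Gamma\subset\mathbb R^d$ be open and convex with $0\in\Gamma$. Consider all smooth positive densities whose scores take values in $\Gamma$. For every $n\ge1$:*

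*(a) a proper unbiased estimator exists if and only if $\Gamma$ is bounded;*

*(b) a nonnegative unbiased estimator exists if and only if $\Gamma$ contains no line.*

Finally, the singularity of $K_h$ cannot be removed, even on a very small and very smooth class. Write $B_r$ for the open ball of radius $r$ about the origin.

**Theorem 4 (The critical moment).** *Let $d\ge2$ and $d/(d-1)\le q<\infty$. Fix a smooth positive density $p_0$, an integer $m\ge1$ and $\varepsilon>0$, and let*
$$
\mathcal N=\{p\propto p_0e^\psi:\ \psi\in C_c^\infty(B_1),\ \|\psi\|_{C^m}\le\varepsilon\}.
$$
*For every $n\ge1$, every estimator that is unbiased on $\mathcal N$ satisfies*
$$
\sup_{p\in\mathcal N}\mathbb E_p\int|\hat p-p|^q=\infty .
$$

**Discussion.** Taking $\Gamma=\mathbb R^d$ shows that Rosenblatt's theorem survives the observation of unrestricted scores. The exponent in Theorem 4 is sharp, because Algorithm 1 satisfies $\|\hat p\|_q\le2\|K_h\|_q<\infty$ for $1\le q<d/(d-1)$. Thus, for bounded scores, unbiased estimation with bounded MISE is possible exactly when $d=1$. In total variation, by contrast, unbiased estimation is rate-optimal in every dimension.

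## 3 Examples

We apply the results to the two synthetic families of Epstein et al. (2025).

**Laplace mixtures.** If every component of a one-dimensional Laplace mixture has scale at least $h$, then $|s|\le1/h$. Their three mixtures have scales at least $0.4$. Algorithm 1 with $h=0.4$ is therefore unbiased, with MISE at most $1.25/n$ for every $n$, although these densities have kinks.

**Gaussian mixtures.** Consider mixtures with any number of components, means in a fixed ball, and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Each component $f$ satisfies $|\partial^jf|\le C_j(1+|x|)^{|j|}f$, and hence so does the mixture. It follows that $|\partial^j\log p|\le C'_j(1+|x|)^{|j|}$ for $|j|\ge1$.

Cut the unit lattice cube at $z$ into $\lceil1+|z|\rceil^d$ equal cubes. With this partition, for every $\beta$, all these mixtures lie in one class $\mathcal P_\beta(\mathcal Q,L,M)$. Theorem 2 gives a proper unbiased estimator with $L^1$ error $O(n^{-1/2})$ in every fixed dimension.

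## 4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The tilt is odd in $y-X_i$ and has absolute value at most one. Since $K_h$ is an even density, each summand is a density bounded by $2K_h(y-X_i)$.

The density $p$ is bounded, because it is integrable and $\log p$ is Lipschitz. Using $ps=\nabla p$ and polar coordinates $x=y-r\theta$,
$$
\mathbb E\hat p(y)=\frac1{\sigma_d}\int_{S^{d-1}}\int_0^\infty e^{-r/h}\Big(\frac{p(y-r\theta)}h+\theta\cdot\nabla p(y-r\theta)\Big)\,dr\,d\theta. \tag{1}
$$
The integrand is $-\frac{d}{dr}\big[e^{-r/h}p(y-r\theta)\big]$ almost everywhere. The inner integral therefore equals $p(y)$ for almost every $\theta$.

For the risk, we use the following bound for i.i.d. pairs $(U_i,V_i)$ and $Y_i=U_i+V_i$:
$$
\mathbb E\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|\le2\,\mathbb E|U_1|+\big(\mathbb EV_1^2/n\big)^{1/2}. \tag{2}
$$
Let $U_i(y)$ be the part of the $i$th kernel with $|y-X_i|\le bh$, and let $V_i(y)$ be the rest. Then $\int\mathbb E|U_1|\,dy\le2b$. Since $p(y-u)\le p(y)e^{|u|/h}$,
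$$
\mathbb EV_1(y)^2\le\frac{4p(y)}{\sigma_dh^d}\int_b^\infty e^{-r}r^{1-d}\,dr .
$$
Integrating (2) over $y$ with $b=n^{-1/d}$ gives the $L^1$ bound.

For $d=1$, the $i$th kernel has squared $L^2$ norm $(1+h^2S_i^2)/(4h)$, which gives the MISE. ∎

**Proof of Corollary 1.** Let $W$ be a bounded radial function supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $b\le h$, put $W_b=b^{-d}W(\cdot/b)$ and
$$
\kappa(r)=\frac ch\,e^{-r/h}\min(1,r/b)^{d-1},\qquad F(r)=\int_{B_r}W_b-\int_0^r\kappa ,
$$
where $c\in[1,e]$ makes $\int_0^\infty\kappa=1$.

For $r\ge b$ we have $F=h\kappa$. For $r<b$ we have $|F|\le C(r/b)^{d-1}$ and $h\kappa\ge e^{-1}(r/b)^{d-1}$. Thus $|F|\le C_0h\kappa$, and
$$
u=r\theta\ \longmapsto\ \frac{\kappa(r)+F(r)\,S_i\cdot\theta}{\sigma_dr^{d-1}}
$$
is a density. Use it as the kernel centered at $X_i$.

Since $F(0)=F(\infty)=0$, integration by parts along rays, as in (1), gives $\mathbb E\hat p=W_b*p$. By Plancherel's theorem, the integrated squared bias is $O(b^{2\beta})$. The integrated variance is at most $\frac4{n\sigma_d}\int_0^\infty\kappa^2r^{1-d}\,dr$. This is $O(n^{-1}\log(1/b))$ for $d=2$ and $O(n^{-1}b^{2-d})$ for $d\ge3$. Take $b=\min(h,n^{-1/(2\beta+d-2)})$. ∎

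## 5 Proof of Theorem 2

We fit a pilot density, bound its score error at every point, and tilt by the residual score only. In this section, constants may depend on $d$, $\beta$ and $L$.

### 5.1 A single cube

Suppose first that we have $N\ge1$ observations from a density $p$ on $I$ with $\|s\|_{C^\alpha}\le L\le L_0$. Here $\alpha=\beta-1$, and $L_0=L_0(d)\le1$ is chosen below. All such densities lie between $e^{-\sqrt d}$ and $e^{\sqrt d}$.

Call the first $\lfloor N/2\rfloor$ observations the pilot points. Choose a density $g$ on $I$ with $\|\nabla\log g\|_{C^\alpha}\le L$ whose score equals $s$ at these points. One exists, namely $p$. The candidates form a compact subset of $C^1(I)$ and the matching conditions are closed, so the Kuratowski–Ryll-Nardzewski theorem gives a Borel choice. Put $w=s-\nabla\log g$.

Fix an integer $\nu\ge2$. Call a dyadic subcube of $I$ *filled* if each of its $\nu^d$ equal subcubes contains a pilot point. Let $\lambda(x)$ be the side of the smallest filled cube containing $x$, or $1$ if there is none. Set
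$$
a(x)=2L\min\{1,\,C_1\lambda(x)^\alpha\}.
$$
This function depends only on the pilot points.

**Lemma 1.** *For suitable $\nu$ and $C_1\ge1$, we have $|w|\le a$ on $I$ and $\mathbb E\|a\|_2\le CN^{-\alpha/d}$.*

*Proof.* The bound $|w|\le2L$ is immediate. Let $D$ be a filled cube of side $\ell$, and let $\Pi$ be the Taylor polynomial of $w$ at its center, of degree $\lceil\alpha\rceil-1$. Then $|w-\Pi|\le CL\ell^\alpha$ on $D$. By equivalence of norms on polynomials, $\Pi$ has Lipschitz constant at most $C'\ell^{-1}\sup_D|\Pi|$ on $D$. Every point of $D$ is within $\sqrt d\,\ell/\nu$ of a zero of $w$ in $D$, so
$$
\sup_D|\Pi|\le CL\ell^\alpha+\frac{C'\sqrt d}{\nu}\sup_D|\Pi| .
$$
Taking $\nu\ge2C'\sqrt d$ gives $\sup_D|w|\le3CL\ell^\alpha$, which proves the first claim.

A union bound gives $\Pr(\lambda(x)>2^{-j})\le\nu^d\exp(-c\lfloor N/2\rfloor2^{-jd})$. Summing over $j$ yields $\mathbb E\lambda(x)^{2\alpha}\le CN^{-2\alpha/d}$, which proves the second. ∎

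Now condition on the pilot points. For distinct $x,y\in I$, write $x=y-r\theta$ with $|\theta|=1$ and $r>0$. Extend $g$ by zero outside $I$, and define
$$
A(x,y)=\int_0^ra(y-t\theta)\,dt,\qquad T(x,y)=\int_r^\infty g(y-t\theta)\,t^{d-1}\,dt,
$$
$$
k(x,y)=g(y)\,e^{-A(x,y)}\Big[1+\frac{T(x,y)}{r^{d-1}g(x)}\big(a(x)+w(x)\cdot\theta\big)\Big].
$$
Correct its mass by setting
$$
\mu(x)=\int_Ik(x,y)\,dy,\qquad \tilde k(x,y)=k(x,y)+(1-\mu(x))\,g(y).
$$
The unknown density enters $\tilde k(x,\cdot)$ only through $s(x)$. Our estimator $\hat p$ is the average of $\tilde k(X_i,\cdot)$ over the $\lceil N/2\rceil$ remaining observations.

**Lemma 2.** *If $L_0(d)$ is small enough, then $\hat p$ is proper and unbiased, and $\mathbb E\|\hat p-p\|_1\le CN^{-\alpha/d}\rho_N$.*

*Proof.* **Unbiasedness.** Let $u=p/g$, so that $\nabla u=uw$. Along the ray $x=y-r\theta$,
$$
-\frac d{dr}\big[e^{-A}\,u(x)\,T\big]=e^{-A}u(x)\big[g(x)r^{d-1}+T\,(a(x)+w(x)\cdot\theta)\big]=\frac{k(x,y)\,p(x)\,r^{d-1}}{g(y)} .
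$$
The function $T$ vanishes where the ray leaves $I$. Its value at $r=0$ integrates over $\theta$ to $\int g=1$. Hence
$$
\int_Ik(x,y)\,p(x)\,dx=g(y)u(y)=p(y).
$$
Integrating over $y$ gives $\int\mu p=1$, so the same identity holds for $\tilde k$.

**Properness.** By construction, $\tilde k(x,\cdot)$ has integral one. Since $|w|\le a\le2L$,
$$
k\ge g(y)e^{-2L\sqrt d},\qquad |k-g(y)|\le C_d\big(A+a(x)r^{1-d}\big).
$$
Consequently,
$$
|\mu(x)-1|\le C_d\Big(a(x)+\int_IA(x,y')\,dy'\Big)\le C_d'L .
$$
Thus $\tilde k\ge0$ once $C_d'L_0\le e^{-2L_0\sqrt d}$.

**Risk.** For $0<b\le1$, these bounds let us write $\tilde k-g(y)=U+V$ with
$$
|U|\le Ca(x)r^{1-d}\mathbf 1_{r\le b},\qquad |V|\le C\Big(a(x)r^{1-d}\mathbf 1_{r>b}+a(x)+A(x,y)+\int_IA(x,y')\,dy'\Big).
$$
We have $A(x,y)^2\le d\int_0^1a(tx+(1-t)y)^2\,dt$. For each $t$, integrate first over whichever of $x,y$ has coefficient at least $1/2$. This gives $\iint A^2\le d\,2^d\|a\|_2^2$. Therefore
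$$
\iint|U|\le Cb\|a\|_2,\qquad \iint V^2\le C\|a\|_2^2\Big(1+\int_b^{\sqrt d}r^{1-d}\,dr\Big).
$$
Take $b=N^{-1/d}$. Since $p$ is bounded, (2) and the Cauchy–Schwarz inequality bound the conditional risk by $C\|a\|_2\,\rho_N$. Lemma 1 completes the proof. ∎

### 5.2 Proof of part (a)

Cutting every cube into $R^d$ equal cubes replaces $L$ by $L/R$ and $M$ by $R^{d/2}M$. We may therefore assume $L\le L_0$.

Let $N_Q$ be the number of observations in $Q$. When $N_Q\ge1$, let $\hat p_Q$ be the estimator of Section 5.1, rescaled to $Q$. Put
$$
\hat p=\sum_{Q:\,N_Q\ge1}\frac{N_Q}n\,\hat p_Q .
$$
This is a density. Given the cube containing each observation, the points in $Q$ are i.i.d. from $p\mathbf 1_Q/P(Q)$. Lemma 2 and $\mathbb EN_Q=nP(Q)$ show that $\hat p$ is unbiased.

Since $\alpha>0$, we have $N^{-\alpha/d}\rho_N\le CN^{-\gamma}$ in every dimension. By Jensen's inequality,
$$
\mathbb E\|\hat p-p\|_1\le\sum_Q\Big(\mathbb E\Big|\frac{N_Q}n-P(Q)\Big|+\frac Cn\,\mathbb EN_Q^{1-\gamma}\Big)\le\sum_Q\Big(\sqrt{\frac{P(Q)}n}+Cn^{-\gamma}P(Q)^{1-\gamma}\Big).
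$$
As $\gamma\le1/2$, this is at most $CMn^{-\gamma}$. ∎

### 5.3 Proof of part (b)

We use the methods of Assouad and Le Cam (Tsybakov, 2009, Chapter 2). Let $p_0\propto\exp(-\eta\sqrt{1+|x|^2})$, where $\eta$ is small depending on $d,\beta,L$. Each derivative of $\log p_0$ is $O(\eta)$, and we may assume $p_0\le1/2$. Put $M_0=2\sum_Q\sqrt{P_0(Q)}$.

**The bound $n^{-\beta/d}$.** Divide $I$ into cubes $D_j$ of side $b=1/\lceil n^{1/d}\rceil$, with corners $z_j$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with integral zero. For signs $\omega_j$, put
$$
p_\omega(x)=p_0(x)+cb^\beta\sum_j\omega_j\,\varphi\Big(\frac{x-z_j}b\Big).
$$
These densities belong to the class when $c$ is small. Flipping $\omega_j$ changes neither the density nor the score outside $D_j$. It therefore changes the law of the data by at most $nP_0(D_j)\le1/2$ in total variation. It changes the density by $2cb^{\beta+d}\|\varphi\|_1$ in $L^1(D_j)$. Summing the two-point bounds over the $b^{-d}$ cubes gives risk at least $c'b^\beta$.

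**The bound $n^{-1/2}$.** For an integer $R$, let $\bar p$ be the average of the translates of $p_0$ by $\pm Re_1$. Let $\chi:\mathbb R\to[-1,1]$ be smooth and odd, and equal to $1$ on $[1,\infty)$. With $\tau=c/\sqrt n$, set
$$
p_\pm(x)=\bar p(x)\big(1\pm\tau\chi(x_1)\big).
$$
Both are densities, by symmetry. Since $|\partial^j\bar p|\le C_j\eta\bar p$ for $|j|\ge1$, both belong to the class for small $\eta$ and $c$, uniformly in $R$.

Their scores agree outside the slab $|x_1|\le1$. Choose $R$ so large that this slab has probability at most $1/(8n)$ under each. Their squared Hellinger distance is $O(\tau^2)$, so for small $c$ the laws of $(X_1,\dots,X_n)$ are within $1/4$ in total variation. The laws of the full data are then within $1/2$. Since $\|p_+-p_-\|_1\ge\tau$, the risk is at least $\tau/4$. ∎

## 6 Proof of Theorem 3

**Existence.** If $\Gamma$ is bounded, Theorem 1 applies.

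Suppose that $\Gamma$ contains no line. The convex set $\{z:z\cdot v\ge-1\text{ for all }v\in\Gamma\}$ then has nonempty interior. Otherwise it would lie in a hyperplane through the origin, and the bipolar theorem would put the normal line in $\Gamma$.

Hence there are $G>0$ and a nonempty open set $\Theta\subset S^{d-1}$ such that $\theta\cdot v\ge-G/2$ for all $\theta\in\Theta$ and $v\in\Gamma$. Writing $y-X_i=r\theta$, average the nonnegative kernels
$$
\frac{\mathbf 1_\Theta(\theta)}{|\Theta|}\,r^{1-d}e^{-Gr}\big(G+\theta\cdot s(X_i)\big).
$$
For $\theta\in\Theta$ we have $p(y-r\theta)\le p(y)e^{Gr/2}$. The calculation in (1) therefore applies and proves unbiasedness.

For the converses, let $p_0$ be as in Section 5.3, with $\eta$ so small that its score $s_0$ takes values in $\Gamma$.

**Necessity in (a).** An unbounded open convex set has a unit vector $v$ with $\Gamma+tv\subset\Gamma$ for all $t\ge0$. Suppose that $\hat p$ is proper and unbiased. Fix a slab $S=\{t_1<v\cdot x<t_2\}$. Let $Y=\int_S\hat p$, redefined as zero on inputs where $\hat p$ is not a density. Then $0\le Y\le1$.

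Let $\omega$ be the step function with jumps at $t_1,t_2$ and successive values $1<\omega_1<\omega_2$. Let $p_\omega\propto p_0(x)\,\omega(v\cdot x)$. Smoothing the two jumps monotonically on short intervals produces densities in the class. As the intervals shrink, the law of their data converges in total variation to the law of $(X_i,s_0(X_i))_{i\le n}$ with $X_i\sim p_\omega$. Since $Y$ is bounded, it has mean $P_\omega(S)$ under this limiting law.

Consider the numbers of observations below, inside and above the slab. Given these counts, the limiting law does not depend on $\omega$, and it equals the conditional law under $p_0$. The counts are multinomial, and their cell probabilities range over an open subset of the simplex as $\omega$ varies. Completeness of the multinomial family gives
$$
\mathbb E_{p_0}[\,Y\mid\text{counts}\,]=\#\{i:X_i\in S\}/n .
$$
Thus, almost surely under $p_0$, the estimate gives zero mass to every empty slab with rational endpoints. These slabs cover $\mathbb R^d$ apart from $n$ hyperplanes. This contradicts $\int\hat p=1$.

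**Necessity in (b).** If $\Gamma$ contains a line with direction $v$, then $\Gamma+\mathbb Rv=\Gamma$. Suppose that $\hat p$ is nonnegative and unbiased. Let $S'$ be a closed slab inside $S$. Choose a smooth weight $\omega(v\cdot x)\in[\delta,1]$ that equals $\delta$ on $S'$ and $1$ outside $S$.

The density $p_\omega$ belongs to the class. Outside $S$ it has score $s_0$ and satisfies $p_\omega\ge p_0$. By nonnegativity,
$$
\mathbb E_{p_0}\Big[\mathbf 1_{\{S\text{ empty}\}}\int_{S'}\hat p\Big]\le\mathbb E_{p_\omega}\int_{S'}\hat p=P_\omega(S')\le\frac{\delta}{P_0(S^c)} .
$$
Let $\delta\to0$, and let $S,S'$ range over rational slabs. It follows that $\int\hat p=0$ almost surely under $p_0$, which contradicts unbiasedness. ∎

## 7 Proof of Theorem 4

An estimator may combine nearby scores in any way, for instance to approximate higher derivatives. We first use a finite-difference operator to cancel every configuration with two or more observations in a small ball. What remains is an identity for a single observation, and we show that it implies a false Sobolev inequality.

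Suppose that the supremum is finite. Then $\mathbb E_p\int_{B_1}|\hat p|^q$ is bounded on $\mathcal N$. Let $s_0$ be the score of $p_0$, let $Z(\psi)=\int p_0e^\psi$, and for $\mathbf x=(x_1,\dots,x_n)$ put
$$
\Phi_\psi(\mathbf x,y)=\hat p\Big(y;\big(x_i,\,s_0(x_i)+\nabla\psi(x_i)\big)_{i\le n}\Big)\prod_ip_0(x_i)e^{\psi(x_i)} .
$$
Unbiasedness says that, for almost every $y$,
$$
\int\Phi_\psi(\mathbf x,y)\,d\mathbf x=Z(\psi)^{n-1}\,p_0(y)\,e^{\psi(y)} . \tag{3}
$$

**Step 1: Cancelling multiple observations.** Choose radii $r=r_0<\dots<r_n=2r<1$, and put $B=B_r$. For $l=1,\dots,n$, choose $\chi_l\in C_c^\infty(B_{r_l})$ with $0\le\chi_l\le1$ and $\chi_l=1$ near the closure of $B_{r_{l-1}}$. We use perturbations
$$
\psi=\xi+\sum_{l=1}^nt_l\chi_l,\qquad \xi\in C_c^\infty(B),\quad\|\xi\|_{C^m}\le\varepsilon/2 .
$$
Let $E_l$ be the shift $t_l\mapsto t_l+\tau$. For a function $f$ of $t=(t_1,\dots,t_n)$, define
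$$
\mathcal Df=\Big[\prod_{l=1}^n\prod_{j=2}^n\frac{E_l-e^{j\tau}}{e^\tau-e^{j\tau}}\,f\Big](0).
$$
This is a finite linear combination of values of $f$. When $\tau>0$ is small, all the perturbations involved satisfy $\|\psi\|_{C^m}\le\varepsilon$.

There are three kinds of configuration.

1. *At least two of the $x_i$ lie in $B$.* One of the $n$ shells $r_{l-1}<|x|<r_l$ is then empty. For that $l$, the function $\Phi_\psi$ depends on $t_l$ only through a factor $e^{jt_l}$, where $j\in\{2,\dots,n\}$ counts the points enclosed by the shell. Hence $\mathcal D\Phi_\psi=0$.
2. *No $x_i$ lies in $B$.* Then $\mathcal D\Phi_\psi$ does not depend on $\xi$.
3. *Exactly one point $x$ lies in $B$.* Then $\mathcal D\Phi_\psi$ depends on $\xi$ only through the factor $e^{\xi(x)}$ and the vector $\nabla\xi(x)$.

Apply $\mathcal D$ to (3), and integrate out the points outside $B$. For each $\xi$ and almost every $y\in B$, we obtain
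$$
H_0(y)+\int_Be^{\xi(x)}H\big(x,\nabla\xi(x),y\big)\,dx=p_0(y)\,e^{\xi(y)}\,R\big(z(\xi)\big). \tag{4}
$$
Here $H_0$ and $H$ are Borel functions that do not depend on $\xi$. We set them to zero where their defining integrals diverge. Also $z(\xi)=\int_Bp_0e^\xi$, and $R$ is the polynomial
$$
R(z)=\mathcal D\Big[e^{\sum t_l}\Big(\int_{B^c}p_0\,e^{\sum t_l\chi_l}+z\,e^{\sum t_l}\Big)^{n-1}\Big].
$$

We next arrange that $R(z(0))>0$. As $\tau\to0$, the factors of $\mathcal D$ converge to $(\partial_{t_l}-j)/(1-j)$. Therefore
$$
R(z(0))\longrightarrow\prod_{l,j}\Big(1+\frac{\partial_{t_l}}{1-j}\Big)\,Z\Big(\sum_lt_l\chi_l\Big)^{n-1}\Big|_{t=0}.
$$
At $t=0$ we have $Z=1$, and every derivative of $Z$ of positive order is bounded by $P_0(B_{2r})$. The limit is thus $1+O_n(P_0(B_{2r}))$. Fix $r$ small, and then $\tau$ small, so that $R(z(0))>0$.

Finally, Jensen's inequality, the assumed moment bound and $\inf_Bp_0>0$ give
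$$
\int_B\int_B\big|H(x,\nabla\xi(x),y)\big|^q\,dx\,dy\le C, \tag{5}
$$
uniformly in $\xi$.

**Step 2: Averaging over the score.** The function $H$ need not be differentiable, so we average before differentiating. Let $B'=B_{r/2}$, and let $\zeta\in C_c^\infty(B)$ equal one on $B'$. Put $\xi_v(x)=\zeta(x)\,v\cdot x$. Choose $\delta>0$ such that $\|\xi_v\|_{C^m}\le\varepsilon/4$ and $R(z(\xi_v))>0$ whenever $|v|\le2\delta$.

Since $\nabla\xi_v=v$ on $B'$, (5) shows that $H(\cdot,\cdot,y)\in L^q(B'\times B_{2\delta})$ for almost every $y\in B'$.

Fix a smooth probability density $\pi$ supported in $B_\delta$. Let $\varphi\in C_c^\infty(B')$, and let $\eta>0$ be small. Subtract (4) for $\xi_v$ from (4) for $\xi_v+\eta\varphi$, and integrate against $\pi(v)\,dv$. After translating $v$, the left side becomes
$$
\int_{B'}\int\Big[\pi\big(v-\eta\nabla\varphi(x)\big)\,e^{\eta(\varphi(x)-x\cdot\nabla\varphi(x))}-\pi(v)\Big]e^{v\cdot x}H(x,v,y)\,dv\,dx .
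$$
The bracket vanishes for $|v|\ge2\delta$ and is bounded by $C\eta(|\varphi(x)|+|\nabla\varphi(x)|)$. By Hölder's inequality, the left side has absolute value at most $\eta\,C(y)\|\varphi\|_{W^{1,q'}}$, where $q'=q/(q-1)\le d$.

The right side, divided by $\eta$, converges as $\eta\to0$ to
$$
p_0(y)\int\pi(v)\,e^{v\cdot y}\Big[\varphi(y)\,R(z(\xi_v))+R'(z(\xi_v))\int p_0e^{\xi_v}\varphi\Big]\,dv .
$$
The coefficient of $\varphi(y)$ is positive, and the other term is $O(\|\varphi\|_1)$. Since $B'$ is bounded and $q'\le d$, we conclude that
$$
|\varphi(y)|\le C'(y)\,\|\varphi\|_{W^{1,d}} . \tag{6}
$$
To handle the null sets, apply Fubini's theorem along a sequence $\eta\to0$ and a countable $C^1$-dense family of functions $\varphi$. This gives a point $y\in B'$ at which (6) holds for the whole family, and hence for every $\varphi\in C_c^\infty(B')$.

**Step 3: The contradiction.** Let $\varphi_0\in C_c^\infty(B_c)$ equal one on $B_{c/2}$, where $c$ is small. Put
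$$
\varphi(x)=\sum_{j=1}^J\varphi_0\big(2^j(x-y)\big).
$$
The gradients of the summands have disjoint supports, up to null sets, and equal $L^d$ norms. Thus $\|\varphi\|_{W^{1,d}}\le CJ^{1/d}$, whereas $\varphi(y)=J$. Since $d\ge2$, this contradicts (6) for large $J$. ∎

## 8 Additional Discussion

**Connections to Langevin and velocity-jump dynamics.** Epstein et al. (2025) interpret SD-KDE as one discretized Langevin step. The ST-KDE kernel instead draws a direction with density proportional to $1+hS\cdot\theta$, and travels an exponential distance of mean $h$. Its displacement has mean $h^2S/d$ and second-moment matrix $2h^2/d$ times the identity, which is the Langevin scaling.

This move is one flight of a velocity-jump process. Exact invariance of such processes, including under unbiased gradient noise, is known in sampling (Bierkens et al., 2019; Monmarché et al., 2020). The Barker proposal also skews a symmetric kernel by the gradient (Livingstone and Zanella, 2022). In one dimension, (1) is the reproducing formula of the Laplace kernel, which Walder et al. (2019) use for gradient estimation. Theorem 1 applies this mechanism to density estimation.

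**Earlier work on removing bias.** Data sharpening moves the observations to raise the order of the bias (Choi and Hall, 1999; Hall and Minnotte, 2002). The accelerated and Laplace-corrected versions of SD-KDE retain bias of order $h^4$ (Epstein et al., 2026).

Signed unbiased estimators are studied in molecular simulation (Adib and Jarzynski, 2005; Borgis et al., 2013) and in Malliavin calculus (Malliavin and Thalmaier, 2006). Bally and Caramellino (2011) bound the moments of the Malliavin–Thalmaier kernel below order $d/(d-1)$. Kohatsu-Higa and Yasuda (2009) regularize its singularity, as Corollary 1 does for ours. These results concern particular formulas, whereas Theorem 4 covers every estimator. Zhang and Ma (2010) restore nonnegativity with an exact ratio identity. Its denominator is estimated, so the identity does not give unbiasedness at finite $n$.

**Sources of the techniques.** The rate $n^{-\beta/d}$ is familiar from noiseless approximation, and Lemma 1 follows the local argument of Krieg and Sonnleitner (2024). The kernel in Lemma 2 is a damped form of Sobolev's integral representation. Completeness arguments like the one in Theorem 3 are classical (Bickel and Lehmann, 1969). Jacob and Thiery (2015) find a similar dependence on the range of the inputs when estimating functions of a mean. To our knowledge, a proper unbiased estimator at the minimax rate, the characterization in Theorem 3, and Theorem 4 are new.

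## 9 Conclusion

The scores at the data points can remove all the bias of a density estimate without sacrificing positivity, normalization or the minimax $L^1$ rate. Exact debiasing does require prior control of the score. In dimension two and above, it also forces infinite worst-case MISE.

**Limitations.** Algorithm 1 tolerates bounded mean-zero score noise, but systematic error in a learned score reintroduces bias. Theorem 2 requires exact scores and knowledge of $\beta$, $L$ and $\mathcal Q$. Its constants grow quickly with the dimension, and we give no efficient implementation or experiments. Theorems 3 and 4 do not cover procedures that query the score away from the data.
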